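# Resolution Across the Detection Limit in a Scale-Invariant Model of Cryo-EM and Cryo-ET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many particles are needed to reconstruct a three-dimensional volume up to frequency $K$ from a single raw micrograph or tomogram. The copies are well separated, their positions are unknown, and their orientations are unknown and uniformly distributed. The noise is a Matérn Gaussian field. The volume is compactly supported and obeys a Wilson-type condition that holds almost surely for a Gaussian random volume. The spectral signal-to-noise ratio is scale invariant, with energy $\lambda$ per particle and per unit of log-frequency.

Let $D$ be the dimension of the pose, which is $5$ for cryo-EM and $6$ for cryo-ET. Given the volume, individual poses can be determined if $\lambda>2D$ and cannot if $\lambda<2D$. For every $\lambda\ge3$, we prove that $K^{3+\xi(\lambda)+o(1)}$ particles are necessary and sufficient. The exponent $\xi$ is explicit, and it vanishes exactly when $\lambda\ge2D$. For $\lambda<3$ we prove polynomial upper and lower bounds that do not match. The estimator uses exhaustive search, so the results are information-theoretic.

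## 1 Introduction

Multi-target detection (MTD) is the problem of estimating a signal from one large noisy observation that contains many copies of it. Its main motivation is cryo-electron microscopy (cryo-EM) and tomography (cryo-ET) of molecules too small to be located and aligned one at a time.

Little, Sanz-Alonso, Sweeney and Yang [1] formulated MTD in function space, with compactly supported signals, power-law Fourier decay, off-grid positions and correlated noise. They proved convergence rates for bispectrum inversion when the copies are only translated. They left open both the treatment of rotations and the gap to lower bounds.

This paper addresses both questions for a class of rough volumes, and it also allows tomographic projection. We observe

$$Y(t)=\sum_{i=1}^N f_{g_i}(t)+\epsilon(t),\qquad t\in[-R,R]^p. \tag{1.1}$$

Here $f$ is a volume on $\mathbb R^3$, and the unknown *pose* $g_i$ consists of an orientation and a position. For $p=3$ (cryo-ET), $f_g$ is a rotated and translated copy of $f$. For $p=2$ (cryo-EM), it is a translated projection. A pose has $D=p+3$ parameters.

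In function space the noise level can be held fixed while the target frequency $K$ grows. We take the power laws of signal and noise for which one whitened particle has energy $\lambda\log K+O(1)$ below frequency $K$. This is the scale of the entropy $D\log K$ of a pose known to precision $1/K$. Define

$$\xi(\lambda)=\begin{cases}0,&\lambda\ge 2D,\\[2pt] \dfrac{(2D-\lambda)^2}{8\lambda},& 2D/3\le\lambda\le 2D,\\[6pt] D-\lambda,&\lambda\le 2D/3.\end{cases} \tag{1.2}$$

**Theorem 1.1 (Main result, informal statement).** *Suppose that the copies are well separated and uniformly oriented, and that the volume belongs to the class of Definition 2.1. If $\lambda\ge3$, the minimax number of particles needed to reconstruct the volume up to frequency $K$ is*

$$N=K^{3+\xi(\lambda)+o(1)}.$$

*For every $\lambda>0$, $K^{3+2D}$ particles suffice. Reconstruction is up to a rigid motion, and also up to reflection in cryo-EM.*

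Theorem 3.5 is the precise version. The value $\lambda=2D$ is the detection limit: below it, the pose of a particle cannot be determined even when $f$ is known (Corollary 3.6). The cost of crossing this limit is initially small. At half the detection limit, the cryo-EM exponent rises only from $3$ to $3.625$.

### 1.1 Motivation and Related Problems

Henderson [2] estimated the smallest molecule that can be aligned, and Rosenthal and Henderson [3] related resolution to the number of particles. Bendory, Boumal, Leeb, Levin and Singer [4] argued that reconstruction remains possible below the detection limit. Theorem 1.1 quantifies its price in an idealized model.

The closest theorem we know is due to Romanov, Bendory and Ordentlich [5]. They study multi-reference alignment (MRA) of a white Gaussian vector of length $n$ under cyclic shifts, at signal-to-noise ratio $\lambda\log n$. Using exhaustive search, they show that the shifts cost essentially nothing for $\lambda>2$. They show that the shifts do matter for $\lambda\le2$, and they prove a lower bound $n^{2-\lambda}$ for $\lambda<1$. Our threshold and the last branch of (1.2) are analogues of these results. They give no matching upper bound below the threshold. Dou, Fan and Zhou [6] obtain minimax rates for MRA on the circle at high and at low noise.

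### 1.2 Previous Work on MTD

Autocorrelation analysis for MTD was developed in [4, 7], and a likelihood method for raw micrographs in [8]. The sample complexity results in [9, 10, 11] concern the limit of large noise level $\sigma$. In particular, [11] bounds the sample complexity under rigid motions between $\sigma^{2q}$ and $\sigma^{2q+4}$ when rotational moments of order $q$ are needed. For centered cryo-EM images in a finite shell model, three moments suffice generically [12]. These results do not determine the dependence on resolution.

The rates in [1] do depend on smoothness. They concern translations only and require a nonvanishing Fourier transform. Our signal class is different: the power law holds on average along rays, and zeros are allowed.

### 1.3 Our Contributions

#### 1.3.1 Reconstruction

For each candidate volume, we keep only the poses that score highly in every frequency band. Below the detection limit, the thresholds lie above the mean score of a true particle. We therefore use only the rare particles that the noise has happened to reinforce. A candidate is then validated on an independent copy of the noise, by a statistic to which distant false picks contribute almost no bias. Band-by-band thresholds are a standard device for log-correlated fields [13], and the noise splitting is as in [14].

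#### 1.3.2 Projections

In cryo-EM, validation shows only that most projections of the candidate resemble some projection of the truth. Lemma 3.9 deduces that one rigid motion explains almost all of these matches. Its proof combines common lines [15] with a linearity test in the spirit of Blum, Luby and Rubinfeld [16].

#### 1.3.3 Lower Bound

The posterior law of a pose is a normalized Gaussian multiplicative chaos, by the correspondence between chaos and random shifts [17, 18]. The value $2D$ is Kahane's threshold. We bound the information in one particle by the probability that two posterior samples agree along a Fourier ray, and we estimate this probability by fractional moments. The lower-tail argument is Talagrand's, as used in [19].

### 1.4 Outline

Section 2 gives the model and the estimator. Section 3 states and proves the guarantees, and Section 4 concludes. Appendix A contains the Fourier estimates.

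## 2 Functional Formulation and Reconstruction Algorithm

Write $f^{ft}(\omega)=\int f(t)e^{-i\omega\cdot t}dt$ and $\langle s\rangle=1+|s|$. Let $\mathcal V$ be the set of $3\times p$ matrices formed by the first $p$ columns of a rotation. We give $\mathcal V$ and all spheres their uniform probability measures. A pose is a pair $g=(Q,x)\in\mathcal V\times\mathbb R^p$, and

$$f_g^{ft}(\omega)=f^{ft}(Q\omega)e^{-i\omega\cdot x},\qquad |g-g'|=\|Q-Q'\|+|x-x'|.$$

A *motion* is a pair $T=(O,z)$ with $z\in\mathbb R^3$, where $O\in SO(3)$ if $p=3$ and $O\in O(3)$ if $p=2$. It acts by $(Tf)^{ft}(\omega)=f^{ft}(O\omega)e^{-i\omega\cdot z}$. Then $(Tf)_g=f_{Tg}$, where $Tg=(OQ,x+Q^\top z)$.

The noise is stationary Gaussian with Matérn spectral density $\sigma^2(1+|\omega|^2)^{-2\alpha}$, for an integer $\alpha\ge0$. Thus $W=\sigma^{-1}(1-\Delta)^\alpha\epsilon$ is standard white noise. Put

$$\beta=2\alpha+\frac p2,\qquad \lambda=\frac{\operatorname{area}(S^{p-1})}{(2\pi)^p\sigma^2}.$$

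Fix a smooth real radial function $\chi$, supported in the unit ball of $\mathbb R^3$, with $\int\chi^2=1$. Let $\Gamma=(\chi^2)^{ft}$.

**Definition 2.1 (Signal class).** The class $\mathcal F(A)$ consists of the real distributions $f$ supported in the unit ball for which $\Phi=(1+|\omega|^2)^\alpha f^{ft}$ satisfies $|\Phi|\le A$ and

$$\left|\int_k^{k'}\Big(r^p\,\Phi(ru)\overline{\Phi(rv)}-\Gamma(ru-rv)\Big)e^{irt}\,\frac{dr}r\right|\le Ak^{-1/3} \tag{2.1}$$

for all $u,v\in S^2$, $|t|\le30$ and $1\le k\le k'\le2k$.

Condition (2.1) says that the Fourier transform has the same average power on all rays and that distinct rays decorrelate. It is a deterministic, power-law form of Wilson statistics [20]. The *Gaussian volume* is $f=\chi Z$, where $Z$ is a stationary Gaussian field with spectral density $(1+|\omega|^2)^{-\beta}$. Almost surely it lies in $\mathcal F(A)$ for some $A$ (Lemma A.2).

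Let $\Omega_1=\{|\omega|\le2\}$, and let $\Omega_k=\{k<|\omega|\le2k\}$ for $k=2,4,8,\dots$. For $K$ a power of two, define

$$\mathcal E_K(\widehat f,f)=\inf_T\max_{k\le K}\ k^{2\beta-3}\int_{\Omega_k}\big|\widehat f^{ft}-(Tf)^{ft}\big|^2,$$

$$\mathrm{FSC}_K(\widehat f,f)=\sup_T\frac{|\langle\widehat f^{ft},(Tf)^{ft}\rangle_{L^2(\Omega_K)}|}{\|\widehat f^{ft}\|_{L^2(\Omega_K)}\|f^{ft}\|_{L^2(\Omega_K)}}.$$

By (2.1), $\int_{\Omega_k}|f^{ft}|^2\asymp k^{3-2\beta}$ for large $k$. So $\mathcal E_K$ measures the worst relative squared error over all octaves up to $K$. If it is small, the Fourier shell correlation $\mathrm{FSC}_K$ is close to one.

Whitening is local and commutes with $f\mapsto f_g$. We therefore identify $f$ with $\theta=\sigma^{-1}(1-\Delta)^\alpha f$ and work with

$$Y=F+W,\qquad F=\sum_i\theta_{g_i}.$$

Outside the observation window we extend $Y$ by simulated white noise.

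### 2.1 Stage 1: Multiscale Picking

Fix a small $\eta>0$ and an integer $J\ge4$. Set $L=K^{1/J}$ and $\Lambda=\lambda\log L$.

**Filters.** Let $\varrho$ be a smooth radial probability density supported in the unit ball of $\mathbb R^3$. Put $w_k(r)=\varrho^{ft}(r/k)$ and $w_\infty=1$. The superscript ${\le}k$ denotes the Fourier multiplier $w_k(|\omega|)$, on volumes or on images. For $k\ge1$ it enlarges supports by at most one. Define thick bands and octaves by

$$\theta^{[l]}=\theta^{\le L^l}-\theta^{\le L^{l-1}}\quad(1\le l\le J+1),$$

$$\theta^{(1)}=\theta^{\le1},\qquad \theta^{(k)}=\theta^{\le2k}-\theta^{\le k}\quad(k=2,4,\dots).$$

We write $\theta^{\rm top}=\theta^{[J+1]}$. The radial profile of $\varrho^{ft}$ is positive and strictly decreasing on $[0,2]$, so the multiplier of $\theta^{(k)}$ is bounded below on $\Omega_k$.

**Candidates.** Let $\mathcal N\subset\mathcal F(A)$ be a $K^{-10}$-net for the distance $\sup_{|\omega|\le KL^2}|\theta^{ft}-\vartheta^{ft}|$. Compact support gives $\theta^{ft}(\omega)=\sum_{j\in\mathbb Z^3}\theta^{ft}(j)\varphi(\omega-j)$ for a fixed Schwartz function $\varphi$. Rounding the samples with $|j|\le2KL^2$ shows that we may take

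$$\log|\mathcal N|\le CK^3L^6\log K.$$

**Grid.** Take a maximal $1/(2KL)$-separated subset of $\mathcal V$, and call its Voronoi regions *cells*. Combine these orientations with a lattice of positions of mesh $\asymp1/(KL)$. Divide the observation window into unit cubes, called *tiles*.

**Thresholds.** Set

$$a=\begin{cases}1,&\lambda\ge2D,\\ D/\lambda+1/2,&2D/3\le\lambda\le2D,\\ 2,&D/2\le\lambda\le2D/3,\\ \sqrt{2D/\lambda},&\lambda\le D/2.\end{cases}$$

Let $b_0=\lambda a^2/2$, $b_1=\lambda(a-1)^2/2$ and $\kappa=(D-b_0+b_1)_+$. Substitution gives

$$b_0\ge D,\qquad b_1+\kappa=\overline\xi(\lambda):=\begin{cases}\xi(\lambda),&\lambda\ge D/2,\\ (\sqrt{2D}-\sqrt\lambda)^2,&\lambda<D/2.\end{cases} \tag{2.2}$$

The top band uses the higher threshold $a_*=a+2(b_1+3D+3)/(\lambda\eta)$.

**Picking.** Simulate a white noise $W'$, and put

$$Y^0=Y+(\log L)^{-1/4}W',\qquad Y^1=Y-(\log L)^{1/4}W'.$$

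The noises in $Y^0$ and $Y^1$ are independent, with variances $1+o(1)$ and $1+\sqrt{\log L}$. A grid pose $g$ *passes* for the candidate $\vartheta$ if

$$\langle Y^0,\vartheta_g^{[l]}\rangle\ge a\Lambda\quad(1\le l\le J),\qquad \langle Y^0,\vartheta^{\rm top}_g\rangle\ge a_*\Lambda. \tag{2.3}$$

From each tile that contains a passing pose, select one uniformly at random. The selected poses are the *picks*, and they form the set $\mathcal P(\vartheta)$.

### 2.2 Stage 2: Validation

A *test* for $\vartheta$ consists of:

- a dyadic $k\le K$;
- a union of cells $S\subset\mathcal V$ of measure at least $\eta$;
- a volume $\phi=c_0(\vartheta-T\vartheta')^{(k)}$, where $\vartheta'\in\mathcal N$ and $T$ belongs to a fixed $K^{-3}$-net, of polynomial size, of the motions with $|z|\le5$.

For each pick $g$, define

$$h_g=\Lambda^{-1}\langle F^{\rm top},\vartheta_g^{\rm top}\rangle,\qquad d_g=\langle\vartheta^{(k)}_g-F^{(k)},\phi_g\rangle.$$

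Under the separation assumed below, at most one particle contributes to these two numbers. By Lemma A.1, $|h_g|\le1+o(1)$, and we can fix $c_0>0$ so that $|d_g|\le1$. A correct pick of the correct volume has $(h_g,d_g)\approx(1,0)$.

For a large even integer $n$, let

$$\Psi(h,d)=\sin^n(h)\,\big[\cos(1-h)+\cos d-2+\eta^2\big].$$

On the range $|h|\le1.1$, $|d|\le1$, this function has three properties:

- **(P1)** If $\Psi>0$, then $|1-h|\le2\eta$ and $|d|\le2\eta$.
- **(P2)** If $|1-h|\le\eta$ and $|d|\le\eta/2$, then $\Psi\ge c(n,\eta)>0$.
- **(P3)** $|\Psi|\le4|h|^n$.

Let $(\widehat h_g,\widehat d_g)$ be obtained by replacing $F$ with $Y^1$. This vector is Gaussian, with mean $(h_g,d_g)$ and known covariance of size $O(\sqrt{\log L})$. The function $\Psi$ is a trigonometric polynomial. Replace each of its terms $e^{i(jh+j'd)}$ by

$$\exp\Big(i(j\widehat h_g+j'\widehat d_g)+\tfrac12\operatorname{Var}(j\widehat h_g+j'\widehat d_g)\Big).$$

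This gives a real unbiased estimator $\widehat\Psi_g$ of $\Psi(h_g,d_g)$, with $|\widehat\Psi_g|\le L$ for large $K$. The test statistic and its threshold are

$$\widehat V=\sum_{g=(Q,x)\in\mathcal P(\vartheta),\ Q\in S}\widehat\Psi_g,\qquad t(\vartheta)=L^5\sqrt{K^3|\mathcal P(\vartheta)|}.$$

We write $V$ for the same sum with $\Psi(h_g,d_g)$ in place of $\widehat\Psi_g$.

> **Algorithm 1: Reconstruction by picking and validation**
>
> 1. **Input:** the data, the frequency $K$, the model constants, and $\eta,J,n$.
> 2. **Split:** whiten the data and form $Y^0$ and $Y^1$.
> 3. **Pick:** compute $\mathcal P(\vartheta)$ from $Y^0$ for every $\vartheta\in\mathcal N$.
> 4. **Validate:** accept $\vartheta$ if $\widehat V>t(\vartheta)$ for every test.
> 5. **Output:** any accepted candidate, or zero if there is none.

## 3 Recovery Guarantees

**Assumption 3.1 (Model assumptions).**

1. The positions $x_i$ are at distance at least $30$ from each other and from the boundary of the window. They are otherwise arbitrary.
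2. The density $N/(2R)^p$ is bounded below by a fixed small positive constant.
3. The orientations $Q_i$ are independent and uniform, and independent of the noise.
4. The parameters $\alpha,\sigma,\chi$ are fixed and known.

Limits are taken as $K\to\infty$. Constants may depend on the fixed parameters and on $A$, but not on $f\in\mathcal F(A)$, on $N$, or on the positions.

### 3.1 Main Results

The upper bound rests on two propositions.

**Proposition 3.2 (Some candidate is accepted).** *Let Assumption 3.1 hold and let $f\in\mathcal F(A)$. For every $\delta>0$ and every small $\eta>0$, there are $J$ and $n$ with the following property. If $N\ge K^{3+\overline\xi(\lambda)+\delta}$, then Algorithm 1 accepts some candidate with probability $1-o(1)$.*

**Proposition 3.3 (Accepted candidates are accurate).** *Let Assumption 3.1 hold, let $f\in\mathcal F(A)$, and let $\eta$ be small. With probability $1-o(1)$, every accepted candidate satisfies $\mathcal E_K\le C\eta$. The constant $C$ does not depend on $\eta,J,n$.*

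The lower bound rests on a statement about a single particle. For a pose $g=(Q,x)$ and $e\in S^{p-1}$, define the *ray* $ge=(Qe,e\cdot x)\in S^2\times\mathbb R$. The distance between rays $(u,t)$ and $(u',t')$ is $|u-u'|+|t-t'|$. Let $\mathcal G=\mathcal V\times[0,1]^p$, and let $\Pi_k$ be the projection onto frequencies $|\omega|\le k$.

**Proposition 3.4 (Overlap of posterior samples).** *Suppose that $\theta$ has a bounded Fourier transform and satisfies*

$$\big|\langle\Pi_k\theta_g,\Pi_k\theta_{g'}\rangle-\lambda\log^+\min(k,|g-g'|^{-1})\big|\le C_1\qquad(k\ge1,\ g,g'\in\mathcal G). \tag{3.1}$$

*Observe $\theta$ at a uniform pose in $\mathcal G$, in standard white noise. Let $g,g'$ be independent draws from the posterior. For $\delta>0$, $\rho\in(0,1)$ and $e\in S^{p-1}$,*

$$\mathbb P(|g-g'|<\rho)\le C\rho^{\xi(\lambda)-\delta},\qquad \mathbb P(|ge-g'e|<\rho)\le C\rho^{\min(\xi(\lambda),3)-\delta},$$

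*where $C$ depends only on $\lambda,C_1,\delta$.*

**Theorem 3.5 (Main result).** *Let Assumption 3.1 hold, and fix $\lambda>0$ and $\delta>0$.*

*(a) For all $A,\eta_0>0$, the parameters of Algorithm 1 can be chosen so that, whenever $N\ge K^{3+\overline\xi(\lambda)+\delta}$,*

$$\sup_{f\in\mathcal F(A)}\ \sup_{x_1,\dots,x_N}\ \mathbb P\big(\mathcal E_K(\widehat f,f)>\eta_0\big)\longrightarrow0.$$

*(b) Let $f$ be the Gaussian volume. Let the $x_i$ be independent and uniform in known unit cubes, at distance at least $30$ from each other and from the boundary. If $N\le K^{3+\min(\xi(\lambda),p)-\delta}$, then every estimator satisfies $\mathrm{FSC}_K(\widehat f,f)\to0$ in probability.*

*(c) If $\lambda\ge3$, both exponents equal $3+\xi(\lambda)$. For all sufficiently large $A$, this is the minimax exponent over $\mathcal F(A)$.*

*Proof.* Part (a) follows from Propositions 3.2 and 3.3, with $C\eta\le\eta_0$. Part (b) is proved in Section 3.5.

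For (c), the condition $\lambda\ge3$ gives $\lambda\ge D/2$ and $\xi(\lambda)\le\xi(3)=p$, so the exponents agree. For large $A$ the Gaussian volume lies in $\mathcal F(A)$ with positive probability. Conditioning (b) on this event gives the minimax lower bound. ∎

**Corollary 3.6 (Detection limit).** *Let $f\in\mathcal F(A)$ be known, and observe one particle with a uniform pose $g\in\mathcal G$. If $\lambda>2D$, the observation determines $g$ almost surely. If $\lambda<2D$, every estimator satisfies $\mathbb P(|\widehat g-g|<\rho)\le\rho^{\xi(\lambda)/2-o(1)}$ as $\rho\to0$.*

*Proof.* Let $y=\theta_g+W$, and maximize $\langle y,\theta^{\le k}_{g'}\rangle$ over a grid of mesh $1/k$. By Lemma A.1, the grid point nearest to $g$ scores $(\lambda+o(1))\log k$ in probability. By a union bound, the $O(k^D)$ points outside a fixed neighborhood of $g$ score at most $(\sqrt{2D\lambda}+o(1))\log k$. If $\lambda>2D$, the maximizer therefore converges to $g$ in probability.

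If $\lambda<2D$, let $\pi$ be the posterior. Then $\pi(B(\widehat g,\rho))^2\le\pi\otimes\pi(|g-g'|<2\rho)$. Apply Proposition 3.4, whose hypothesis holds by Lemma A.1, and Jensen's inequality. ∎

**Example 3.7.** The sharp exponents of $N$ in terms of $K$ are as follows.

| | Above the limit | Intermediate | Weak signal |
|---|---|---|---|
| Cryo-EM | $3$ for $\lambda\ge10$ | $3+\frac{(10-\lambda)^2}{8\lambda}$ for $\frac{10}3\le\lambda\le10$ | $8-\lambda$ for $3\le\lambda\le\frac{10}3$ |
| Cryo-ET | $3$ for $\lambda\ge12$ | $3+\frac{(12-\lambda)^2}{8\lambda}$ for $4\le\lambda\le12$ | $9-\lambda$ for $3\le\lambda\le4$ |

### 3.2 Concentration and Analysis of Picking

**Lemma 3.8.** *With probability $1-o(1)$, we have $|\widehat V-V|\le t(\vartheta)$ for all candidates and all tests.*

*Proof.* Condition on the poses, on $Y^0$ and on the random selections. Each $\widehat\Psi_g$ depends only on the noise in $Y^1$ within distance $8$ of the position of $g$. There is at most one pick per tile, so $\widehat V$ splits into boundedly many sums of independent terms. Hoeffding's inequality bounds the failure probability of one test by $C\exp(-cK^3L^8)$.

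The number of pairs of a candidate and a test is at most $|\mathcal N|^2K^C2^{C(KL)^3}\le\exp(K^3L^7)$. A union bound finishes the proof. ∎

For $s\ge0$, let $c_l(s)$ be the number $\log(1/s)/\log L-(l-1)$, clipped to $[0,1]$. Taking differences in (A.1) gives

$$\begin{aligned}\langle\theta_g^{[l]},\theta_{g'}\rangle&=\Lambda\, c_l(|g-g'|)+O(1),\\ \langle\theta_g^{[l]},\theta_{g'}^{[l']}\rangle&=\Lambda\, c_l(|g-g'|)\mathbf 1_{l=l'}+O(1).\end{aligned} \tag{3.2}$$

*Proof of Proposition 3.2.* Let $\vartheta\in\mathcal N$ be the net point nearest to $\theta$. Replacing $\theta$ by $\vartheta$ changes each filtered inner product below by $O(1/K)$.

We use an elementary Gaussian estimate. Let $X$ be Gaussian of fixed dimension, with mean $\mu+o(1)$ and covariance $(I+o(1))/\Lambda$. If $t-\mu$ is bounded and has nonnegative coordinates, then

$$\mathbb P(X\ge t\text{ coordinatewise})=L^{-\lambda|t-\mu|^2/2+o(1)}. \tag{3.3}$$

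Conditionally on the poses, (3.2) lets us apply this to the scores in (2.3) divided by $\Lambda$.

The *level* of a grid pose $g$ is the largest $j\in\{1,\dots,J+1\}$ such that $|g-g_i|\le L^{-j}$ for some particle $i$. It is $0$ if there is no such $j$. At level $j$, the normalized score in band $l$ has mean $1+o(1)$ for $l\le j$, and mean $o(1)$ for $l\ge j+2$. There are $(J-j)_+$ bands of the second kind. A tile contains at most $CL^{(J+1-j)D}$ poses of level $j$, and there are $O(N)$ tiles.

*Step 1: correct picks.* Let $\bar g_i$ be the grid pose whose orientation represents the cell of $Q_i$, and whose position is the lattice point nearest to $x_i$ in the same tile. By (3.3), it passes with probability $PL^{o(1)}$, where

$$P=K^{-b_1}L^{-\lambda(a_*-1)^2/2}.$$

Let $g$ be a pose of level $j$ in that tile. Its scores in the bands $l\ge j+2$ are asymptotically uncorrelated with all scores of $\bar g_i$. Hence both poses pass with probability at most $PL^{-(J-j)_+b_0+o(1)}$.

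Let $\nu$ be the number of passing poses in the tile. Since $b_0\ge D$, summing over levels gives $\mathbb E[\nu\,\mathbf 1_{\bar g_i\text{ passes}}]\le PL^{D+o(1)}$. By Cauchy–Schwarz,

$$\mathbb P(\bar g_i\in\mathcal P(\vartheta))=\mathbb E\big[\nu^{-1}\mathbf 1_{\bar g_i\text{ passes}}\big]\ge PL^{-D-o(1)},$$

uniformly in $Q_i$.

By separation, the events $\{Q_i\in S,\ \bar g_i\in\mathcal P(\vartheta)\}$ are independent over $i$. Put $H=NPL^{-D-1}$. For each admissible $S$, Chernoff's bound shows that at least $H$ of these events occur, except with probability $e^{-H}$. If $H\ge K^3L^4$, this holds for all $S$ simultaneously with probability $1-o(1)$.

*Step 2: contributions to $V$.* We sort the picks into three groups.

First, suppose $c_{J+1}(|g-g_i|)>1-\eta/2$ for some $i$. Then $|1-h_g|\le\eta$. Also $|g-g_i|=o(1/K)$, so $d_g=o(1)$ by (A.3). By (P2), such a pick contributes at least $c(n,\eta)$. This group contains every picked $\bar g_i$.

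Second, consider the other picks of level at least $J-1$. There are at most $CNL^{2D}$ such grid poses. Each passes with probability at most

$$L^{-(J-1)b_1-\lambda(a_*-1+\eta/2)^2/2+o(1)}\le PL^{-3D-3+o(1)},$$

by the choice of $a_*$. By Markov's inequality, at most $H/L$ of them pass, with probability $1-o(1)$.

Third, the remaining picks are farther than $L/K$ from every true pose. By (A.2) they have $|h_g|\le C/L$. By (P3), their total contribution is $O(NL^{-n})$, which is $o(H)$ if $n$ is large in terms of $J$ and $\eta$.

Consequently $V\ge c(n,\eta)H/2$ for every test.

*Step 3: the number of picks.* By (3.3) and the definition of $\kappa$,

$$\mathbb E|\mathcal P(\vartheta)|\le N\sum_{j=0}^{J+1}L^{(J+1-j)D-\min(j,J)b_1-(J-j)_+b_0+o(1)}\le NK^{\kappa-b_1}L^{D+o(1)}.$$

So $|\mathcal P(\vartheta)|\le NK^{\kappa-b_1}L^{D+1}$ with probability $1-o(1)$.

It follows that $V>2t(\vartheta)$ and $H\ge K^3L^4$ as soon as $N\ge K^{3+b_1+\kappa}L^{C'}$. Here $C'$ depends on $\lambda$ and $\eta$, but not on $J$. Choose $J>C'/\delta$ and use (2.2). By Lemma 3.8, $\vartheta$ is accepted. ∎

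### 3.3 Stability of Validation

Let $\theta,\vartheta\in\mathcal F(A)$. We say that a pose $g'$ *matches* an orientation $Q$ if

$$\|\vartheta^{\rm top}_{(Q,0)}-\theta^{\rm top}_{g'}\|^2\le5\eta\Lambda.$$

The position of a match has norm at most $4$, since otherwise the two images have disjoint supports.

**Lemma 3.9 (Rigidity).** *Let $\eta$ be small and $K$ large. Suppose that the orientations with a match have measure at least $1-\eta$. Then there is a motion $T=(O,z)$ with $|z|\le5$ such that, for $Q$ outside a set of measure $C\eta$, every match of $Q$ is within $C\tau$ of $T(Q,0)$. Here $\tau=L^{-2/3}/K$, and $C$ is absolute.*

*Proof.* By (3.2), the top-band images of $\theta$ at two poses have squared distance $2\Lambda(1-c_{J+1})+O(1)$. If this is at most $\Lambda/2$, the poses are within $\tau$. In particular, two matches of the same $Q$ are within $\tau$, so it suffices to locate one of them.

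Suppose $p=3$. Take a match $g'$ of some $Q_0$, and define $T$ by $T(Q_0,0)=g'$. The map $f\mapsto f_g$ is an isometry, so $T(Q,0)$ matches every $Q$.

Now suppose $p=2$. For a ray $\ell=(u,t)$, define $\theta_\ell\in L^2(0,\infty)$ by

$$\theta_\ell(r)=(r/2\pi)^{1/2}(\theta^{\rm top})^{ft}(ru)\,e^{-irt}.$$

In polar coordinates,

$$\|\vartheta_g^{\rm top}-\theta^{\rm top}_{g'}\|^2=\int_{S^1}\|\vartheta_{ge}-\theta_{g'e}\|^2\,de.$$

By the ray version of (A.1), $\|\theta_\ell-\theta_{\ell'}\|^2\le\Lambda/2$ implies $|\ell-\ell'|\le\tau$.

*Step 1: a map that is nearly linear on most planes.* Choose measurably a minimizer $G(u)\in S^2\times[-4,4]$ of $\ell\mapsto\|\vartheta_{(u,0)}-\theta_\ell\|$. Extend $G$ to a positively homogeneous map $\mathbb R^3\to\mathbb R^4$.

Suppose $g'$ matches $Q$. By Markov's inequality, $\|\vartheta_{(Qe,0)}-\theta_{g'e}\|^2\le\Lambda/8$ for $e$ outside a set of measure $40\eta$. For those $e$ we get $|G(Qe)-g'e|\le\tau$. Select a match measurably, and let $B_Q$ be the linear map $e\mapsto g'e$. For independent uniform $Q$ and $e$,

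$$|G(Qe)-B_Qe|\le\tau\quad\text{with probability at least }1-41\eta. \tag{3.4}$$

*Step 2: global linearity.* Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^3$, and let $Q$ be a uniform orthonormal basis of their span. Any fixed nonzero linear combination of $X$ and $X'$ has direction $Qe$, with $Q$ and $e$ independent and uniform. Apply (3.4) to $X$, $X'$ and $sX+s'X'$. With probability at least $1-123\eta$,

$$|G(sX+s'X')-sG(X)-s'G(X')|\le2\tau(|s||X|+|s'||X'|).$$

Let $\mathbf X$ have independent standard Gaussian columns $X_1,X_2,X_3$, and let $s\in S^2$. Apply the last bound first to $X_1,X_2$. Then apply it to the independent standard Gaussian vectors $(s_1X_1+s_2X_2)/(s_1^2+s_2^2)^{1/2}$ and $X_3$. With probability at least $1-246\eta$,

$$\Big|G(\mathbf Xs)-\sum_js_jG(X_j)\Big|\le C\tau\|\mathbf X\|.$$

The singular values of $\mathbf X$ lie in $[1/2,2]$ with positive probability. By Fubini's theorem, we can fix such an $\mathbf X$ for which the inequality fails on a set of $s$ of measure at most $C\eta$. The map $s\mapsto\mathbf Xs/|\mathbf Xs|$ distorts measure by a bounded factor. Hence there are a matrix $B$ and a vector $z$ with

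$$|G(u)-(Bu,z\cdot u)|\le C\tau \tag{3.5}$$

for $u\in S^2$ outside a set of measure $C\eta$.

*Step 3: the motion.* By (3.5), the quadratic form of $B^\top B-I$ is $O(\tau)$ on half of the sphere. By compactness, a quadratic form of norm one cannot be arbitrarily small on half of the sphere. Thus $B^\top B-I=O(\tau)$, and we may replace $B$ in (3.5) by some $O\in O(3)$.

Combine (3.4), (3.5) and Markov's inequality. For $Q$ outside a set of measure $C\eta$, the linear maps $B_Q$ and $e\mapsto(OQe,z\cdot Qe)$ agree within $C\tau$ on half of the circle. They therefore agree within $C\tau$ on the whole circle, after enlarging $C$. This says that the match is within $C\tau$ of $T(Q,0)$. Finally, $|Q^\top z|\le4+o(1)$ for all these $Q$, which forces $|z|\le5$ when $\eta$ is small. ∎

*Proof of Proposition 3.3.* Work on the event of Lemma 3.8, and let $\vartheta$ be accepted. Every test has $V>0$. By (P1), every test therefore has a pick $g=(Q,x)$ with

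$$Q\in S,\qquad h_g\ge1-2\eta,\qquad|d_g|\le2\eta. \tag{3.6}$$

Let $i$ be the particle that contributes to $h_g$, and put $g'=(Q_i,x_i-x)$. Then

$$\|\vartheta^{\rm top}_{(Q,0)}-\theta_{g'}^{\rm top}\|^2\le(4\eta+o(1))\Lambda.$$

By (3.2), moving $Q$ within its cell changes $\vartheta^{\rm top}_{(Q,0)}$ by $O(1)$ in norm. Thus $g'$ matches every orientation in that cell.

It follows that the cells containing an unmatched orientation have total measure less than $\eta$. Otherwise their union would be an admissible $S$. Lemma 3.9 now provides a motion $T$. Call an orientation *good* if it lies outside the exceptional set of that lemma.

Fix a dyadic $k\le K$, and put $E=(\vartheta-T\theta)^{(k)}$. By (A.3), approximating $\theta$ and $T$ in their nets gives a test volume with $\|\phi_g-c_0E_g\|=o(1)$, uniformly in $g$. Let $S$ be the union of the cells that contain a good $\widetilde Q$ with $c_0\|E_{(\widetilde Q,0)}\|^2>3\eta$.

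Suppose that $S$ has measure at least $\eta$. Take $g$ and $g'$ as in (3.6), and take such a $\widetilde Q$ in the cell of $g$. Then $|g'-T(\widetilde Q,0)|=o(1/K)$. By (A.3),

$$d_g=c_0\|E_{(\widetilde Q,0)}\|^2+o(1)>2\eta,$$

which contradicts (3.6).

So $S$ has measure less than $\eta$. The norms $\|E_g\|$ are bounded, and hence

$$C\eta\ge\int_{\mathcal V}\|E_{(Q,0)}\|^2\,dQ=c\int_{\mathbb R^3}|E^{ft}(\omega)|^2|\omega|^{p-3}\,d\omega.$$

Restrict the integral to $\Omega_k$ and undo the whitening. Since $p-3+4\alpha=2\beta-3$, and $T$ does not depend on $k$, we obtain $\mathcal E_K\le C\eta$. ∎

### 3.4 Overlap of Posterior Samples

*Proof of Proposition 3.4.* There is nothing to prove if $\lambda\ge2D$. Otherwise put $m=\min(1,D/\lambda-1/2)\in(0,1]$. Then

$$\xi=Dm-\lambda m(1+m)/2>0.$$

Let $y$ be the observation. It suffices to treat the posterior given $\Pi_ky$, with bounds uniform in $k$. Indeed, these posteriors converge weakly by martingale convergence. The two events are open, so the portmanteau theorem and Fatou's lemma apply.

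Define

$$M(dg)=\exp\big(\langle y,\Pi_k\theta_g\rangle-\tfrac12\|\Pi_k\theta_g\|^2\big)\,dg,\qquad M_*=M(\mathcal G).$$

The posterior is $M/M_*$. The law of $\Pi_ky$ has density $M_*$ with respect to its law $\mathbb P_0$ under pure noise.

*Step 1: fractional moments.* Let $U\subset B(g,s)$, and put $k_s=\max(1,\min(k,1/s))$. Under $\mathbb P_0$, the variable $X=\langle y,\Pi_{k_s}\theta_g\rangle$ has variance $v=\lambda\log k_s+O(1)$. Its covariance with $\langle y,\Pi_k\theta_{g'}\rangle$ is $v+O(1)$ for every $g'\in U$. Hölder's inequality gives

$$\mathbb E_0M(U)^m\le\big(\mathbb E_0[M(U)e^{-(1-m)X}]\big)^m\big(\mathbb E_0e^{mX}\big)^{1-m}\le C|U|^mk_s^{-\lambda m(1-m)/2}.$$

For a family of sets $U_g$, let $I(U)=\int M(dg)\,M(U_g)^m$. By the Cameron–Martin formula, weighting by $M(dg)$ multiplies $M(dg')$ by $\exp\langle\Pi_k\theta_g,\Pi_k\theta_{g'}\rangle$. On the annulus $s/2<|g-g'|\le s$, this factor is at most $Ck_s^\lambda$. Since $t\mapsto t^m$ is subadditive,

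$$\mathbb E_0I(U)\le C\sup_g\sum_{s\le4\text{ dyadic}}s^{\xi}\left(\frac{|U_g\cap B(g,s)|}{s^D}\right)^m. \tag{3.7}$$

For $U_g=B(g,\rho)$, write $I_\rho=I(U)$. Then (3.7) gives $\mathbb E_0I_\rho\le C\rho^\xi$.

For $U_g=\{g':|ge-g'e|<\rho\}$, two orientation coordinates and one position coordinate are constrained. The volume ratio in (3.7) is therefore at most $C\min(1,\rho/s)^3$, and

$$\mathbb E_0I(U)\le C\rho^{\min(\xi,3m)}\log(2/\rho).$$

If $m<1$, then $\xi=m(D-\lambda/2)/2\le mD/3\le2m$. Hence $\min(\xi,3m)=\min(\xi,3)$ in all cases.

*Step 2: the lower tail of $M_*$.* We have $\mathbb E_0M_*=1$ and $\mathbb E_0M_*^{1+m}=\mathbb E_0I_4\le C$. The Paley–Zygmund inequality gives $\mathbb P_0(M_*\ge1/2)\ge c$.

The function $y\mapsto\log M_*$ is convex. By (3.1),

$$\|\nabla\log M_*\|^2=M_*^{-2}\iint\langle\Pi_k\theta_g,\Pi_k\theta_{g'}\rangle\,M(dg)M(dg')\le CM_*^{-1-m}\sum_{s\le4\text{ dyadic}}I_s.$$

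The sum has bounded expectation. So, for a large constant $C_2$, the set

$$\mathcal A=\{M_*\ge1/2,\ \|\nabla\log M_*\|\le C_2\}$$

has probability at least $c/2$. By convexity, $\log M_*\ge-\log2-C_2r$ at every point within $L^2$ distance $r$ of $\mathcal A$.

Borell's inequality [21] states that this neighborhood has probability at least $\mathsf N(\mathsf N^{-1}(c/2)+r)$, where $\mathsf N$ is the standard normal distribution function. Therefore

$$\mathbb P_0(M_*<t)\le Ce^{-c'\log^2t}\qquad(0<t<1).$$

*Step 3: conclusion.* Splitting according to whether $M_*\ge t$ gives

$$\mathbb P(g'\in U_g)=\mathbb E_0\int M(dg)\frac{M(U_g)}{M_*}\le t^{-m}\,\mathbb E_0I(U)+\mathbb P_0(M_*<t).$$

Take $t=\rho^{\delta/2}$ and use Steps 1 and 2. ∎

### 3.5 Proof of the Lower Bound

*Proof of Theorem 3.5(b).* After whitening, the data reduce to $N$ observations $\theta_{g_i}+W_i$, with independent uniform poses in $\mathcal G$.

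Let $v$ be a smooth function with values in $[0,1]$, equal to $1$ on $[1/2,4]$ and supported in $[1/4,8]$. Write $Z=Z_0+Z_1$, where the fields are independent and $Z_1$ carries the fraction $v(|\omega|/K)$ of the spectral density. Correspondingly, $\theta=\theta_0+\theta_1$.

We reveal $\theta_0$ and condition on it. By Lemma A.3, we may assume that it satisfies (3.1), at the cost of an event of arbitrarily small probability.

*Step 1: information per particle.* Fix a small $s>0$. Replace each observation by the more informative pair

$$y'=\theta_{0,g}+\sqrt{1-s}\,W',\qquad y''=\theta_{1,g}+\sqrt s\,W'',$$

whose sum has the original law. The posterior $\pi$ of $g$ given $y'$ does not depend on $\theta_1$. Proposition 3.4 applies to it with $\lambda'=\lambda/(1-s)$.

Given $y'$ and $\theta_1$, the law of $y''$ is a $\pi$-mixture of Gaussian shifts. Its $\chi^2$-divergence from pure noise is $\iint(e^q-1)\,d\pi\,d\pi$, where

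$$q(g,g')=\langle\theta_{1,g},\theta_{1,g'}\rangle/s.$$

Mutual information is at most the average Kullback–Leibler divergence from any fixed reference law. So the information $\mathcal I$ between $\theta_1$ and all the data satisfies $\mathcal I\le N\,\mathbb E[e^{q(g,g')}-1]$.

For fixed $g,g'$, the variable $q$ is a Gaussian quadratic form. By Lemma A.3, it has bounded mean $\bar q$ and variance $O(K^{-p})$. Diagonalizing the form gives

$$\mathbb E_{\theta_1}e^q-1\le C(|\bar q|+K^{-p}).$$

Now use (A.5), together with Proposition 3.4 at $\rho=K^{-1+s}$. For $s$ small enough, continuity of $\xi$ yields

$$\mathcal I\le CN\big(K^{-\min(\xi(\lambda),3)+\delta/2}+K^{-p}\big)\le CK^{3-\delta/2}. \tag{3.8}$$

*Step 2: from information to correlation.* Let $u$ be the unit vector in $L^2(\mathbb R^3)$ whose Fourier transform is proportional to $\widehat f^{ft}\mathbf 1_{\Omega_K}$. Put $f_*=K^{\beta-3/2}\chi Z_1$, so that $\mathbb E\|f_*\|^2=O(1)$.

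On $\Omega_K$, the Fourier transform of $\chi Z_0$ has mean square smaller than any power of $K$. It therefore suffices to show, for fixed $B,\eta>0$, that the event

$$\mathcal B=\Big\{\|f_*\|\le B,\ \sup_T|\langle Tu,f_*\rangle|\ge\eta\Big\}$$

has probability tending to zero.

Suppose first that $u$ is independent of $f_*$. Given $u$, each $\langle Tu,f_*\rangle$ is centered Gaussian with variance $O(K^{-3})$. Only motions for which $Tu$ has norm at least $\eta/B$ on the unit ball matter. The preimage of the unit ball under such a motion lies in one of $O(B^2/\eta^2)$ bounded regions.

Since $\|\nabla u\|\le2K$, a set of $O(K^6)$ motions approximates all these functions $Tu$ on the unit ball to within $\eta/(2B)$. Thus $\mathcal B$ has probability at most $e^{-cK^3}$ under independence.

Apply the data-processing inequality to the indicator of $\mathcal B$. Under the true joint law, it gives

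$$\mathbb P(\mathcal B)\le\frac{\mathcal I+\log2}{cK^3}.$$

This tends to zero by (3.8). ∎

## 4 Conclusion

In a scale-invariant functional model with $\lambda\ge3$, we determined the exponent that relates particle count to resolution, for both cryo-EM and cryo-ET from raw data. Unknown poses leave the exponent at $3$ above the detection limit, and they raise it continuously below the limit.

Two problems remain open. For $\lambda<3$, our bounds give only $3+p$ from below and $3+\overline\xi(\lambda)$ from above. Also, Algorithm 1 searches exponentially many candidates, and we do not know whether an efficient method attains the same exponent. The model omits the contrast transfer function, the missing wedge and overlapping particles.

## Appendix A Auxiliary Results

**Lemma A.1 (Correlations).** *The following hold uniformly over $\mathcal F(A)$. For $1\le k\le k'\le\infty$ with $k$ finite,*

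$$\langle\theta_g^{\le k},\theta_{g'}^{\le k'}\rangle=\lambda\log^+\min(k,|g-g'|^{-1})+O(1). \tag{A.1}$$

*The same holds for the ray integrals $I_w(\ell,\ell')$ defined below, with $w=w_kw_{k'}$ and $|t-t'|\le30$. The bound (3.1) also holds. Moreover,*

$$|\langle\theta^{\rm top}_g,\theta^{\rm top}_{g'}\rangle|\le C\big((K|g-g'|)^{-1}+K^{-1/3}\big), \tag{A.2}$$

$$\max_{k\le K}\|\theta_g^{(k)}-\theta_{g'}^{(k)}\|=o(1)\quad\text{if }|g-g'|=o(1/K). \tag{A.3}$$

*Proof.* For a radial weight $w$ and rays $\ell=(u,t)$ and $\ell'=(u',t')$, put

$$I_w(\ell,\ell')=\lambda\int_0^\infty w(r)\,\Phi(ru)\overline{\Phi(ru')}\,e^{-ir(t-t')}r^{p-1}\,dr.$$

The inner product of two images with Fourier weight $w$ is $\int_{S^{p-1}}I_w(ge,g'e)\,de$. We may assume $|x-x'|\le4$, since otherwise the filtered images have disjoint supports.

Split $w$ smoothly into a piece supported in $[0,2]$ and pieces $w^s$ supported in $[s,4s]$, for $s=1,2,4,\dots$. The first piece contributes $O(\sup_{[0,2]}|w|)$. Let $B_s$ be the $C^2$ norm of $w^s(s\,\cdot)$. Integrating by parts against (2.1) gives

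$$I_{w^s}=\lambda\int w^s(r)\,\Gamma(ru-ru')\,e^{-ir(t-t')}\frac{dr}r+O(B_ss^{-1/3}).$$

The main term satisfies two estimates:

- It equals $\lambda\int w^s\,dr/r+O(B_s\,s|\ell-\ell'|)$, because $\Gamma(0)=1$.
- It is $O(B_s\langle s|\ell-\ell'|\rangle^{-2})$, by the decay of $\Gamma$ and two integrations by parts.

For poses, there is a unit vector $e_0$ such that

$$\tfrac12|g-g'|\,|e\cdot e_0|\le|ge-g'e|\le|g-g'|.$$

After averaging over $e$, the first estimate persists and the second becomes $O(B_s/(s|g-g'|))$.

For $w=w_kw_{k'}$, the norms $B_s$ are bounded and decay rapidly for $s>k$. Use the first estimate when $s$ is below the reciprocal of the distance, and the second otherwise. This proves (A.1), for images and for rays. Each octave has bounded energy, so replacing $w_k^2$ by $\mathbf 1_{[0,k]}$ changes the result by $O(1)$. This proves (3.1).

For $w=(w_{KL}-w_K)^2$, we have $B_s\le C\min(1,(s/K)^2)$. Summing the second estimate gives (A.2).

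Finally, the first estimate gives

$$\|\theta_g^{(k)}-\theta_{g'}^{(k)}\|^2\le C(k|g-g'|+k^{-1/3}).$$

This proves (A.3) for $k\ge K^{1/3}$. Bernstein's inequality gives $|\nabla\Phi|\le CA$, so the same quantity is at most $Ck^5|g-g'|^2$. This covers $k<K^{1/3}$. ∎

**Lemma A.2.** *Almost surely, the Gaussian volume belongs to $\mathcal F(A)$ for some finite $A$.*

*Proof.* If $Z$ has spectral density $\Sigma$, then

$$\mathbb E\,\Phi(\omega)\overline{\Phi(\omega')}=\frac{(1+|\omega|^2)^\alpha(1+|\omega'|^2)^\alpha}{(2\pi)^3}\int\chi^{ft}(\zeta)\,\chi^{ft}(\zeta+\omega'-\omega)\,\Sigma(\omega-\zeta)\,d\zeta. \tag{A.4}$$

For $\Sigma=(1+|\cdot|^2)^{-\beta}$, this is $O(\langle\omega\rangle^{-p}\langle\omega-\omega'\rangle^{-j})$ for every $j$. The same calculation gives $\mathbb E|\nabla\Phi|^2=O(\langle\omega\rangle^{-p})$. Hence $\Phi\in W^{1,4}(\mathbb R^3)\subset L^\infty$ almost surely.

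Formula (A.4) also gives

$$r^p\,\mathbb E\,\Phi(ru)\overline{\Phi(rv)}=\Gamma(ru-rv)+O(1/r).$$

So the integral in (2.1) has mean $O(1/k)$. By Wick's formula, the values of $r^p\Phi(ru)\overline{\Phi(rv)}$ at $r,r'\in[k,2k]$ have covariance $O(\langle r-r'\rangle^{-2})$. The integral therefore has variance $O(1/k)$.

By Gaussian hypercontractivity, the probability that it exceeds $k^{-1/3}$ decays faster than every power of $k$. It is Lipschitz in $(u,v,t,k,k')$, with constant at most $Ck^C(1+\sup|\Phi|^2)$. Take a net of polynomial size in each dyadic range of $k$, and apply the Borel–Cantelli lemma. ∎

**Lemma A.3.** *Let $\theta=\theta_0+\theta_1$ be as in Section 3.5. For $g,g'\in\mathcal G$ and every $j$,*

$$\operatorname{Var}\langle\theta_{1,g},\theta_{1,g'}\rangle\le CK^{-p},\qquad|\mathbb E\langle\theta_{1,g},\theta_{1,g'}\rangle|\le C_j\int_{S^{p-1}}\langle K|ge-g'e|\rangle^{-j}\,de. \tag{A.5}$$

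*Moreover, $\theta_0$ satisfies (3.1) with a constant $C_1$ that is bounded in probability as $K\to\infty$.*

*Proof.* Use (A.4) with $\Sigma=v(|\cdot|/K)(1+|\cdot|^2)^{-\beta}$. The covariance of $\theta_1^{ft}$ is $O(K^{-p}\langle\omega-\omega'\rangle^{-j})$. Outside the annulus $K/8\le|\omega|\le16K$, it decays faster than every power of $K+|\omega|$.

The covariance operator $\mathcal C_g$ of $\theta_{1,g}$ therefore satisfies $\|\mathcal C_g\|_{HS}^2\le CK^{-p}$. Wick's formula bounds the variance in (A.5) by $2\|\mathcal C_g\|_{HS}\|\mathcal C_{g'}\|_{HS}$.

For $r\asymp K$, differentiating (A.4) shows that the $i$-th derivative in $r$ of $\mathbb E\,\theta_1^{ft}(ru)\overline{\theta_1^{ft}(ru')}$ is $O(K^{-p-i}\langle K|u-u'|\rangle^{-j})$. Integration by parts along each ray gives the bound on the mean.

The net argument of Lemma A.2 now shows that $\sup_g\|\theta_{1,g}\|$ is bounded in probability. By Sobolev embedding, so is the supremum of $\langle\omega\rangle^4|\theta_1^{ft}(\omega)|$ outside the annulus.

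On the event $f\in\mathcal F(A)$, the transform $\theta^{ft}$ is bounded, and each image $\theta_g$ has bounded energy in the annulus. By Cauchy–Schwarz, replacing $\theta$ by $\theta_0=\theta-\theta_1$ changes the inner products in (3.1) by a quantity that is bounded in probability, uniformly in $k,g,g'$. Lemmas A.1 and A.2 complete the proof. ∎
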